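# Two-sample instrumental variable estimation of quantile effects of a binary exposure: sharp, nearly parametric rates under logistic selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sample instrumental variable (IV) methods, in which exposure and outcome are recorded on different subjects, rely on estimating functions that separate into an exposure term and an outcome term. The usual estimating functions of the quantile IV model do not separate. This paper studies nonparametric estimation of quantile effects in that model, for a binary exposure with a positive effect under rank similarity. We propose an estimator that fits a staircase with unit steps and uses no model for selection into exposure.

Suppose that true selection is logistic and additive in monotone transforms of a continuous IV and of the unexposed outcome. Under regularity and moment conditions, the estimator can be tuned to converge at any polynomial rate slower than $n^{-1/2}$, the rate for linked data. We prove a similar result for probit selection, and root-$n$ consistency for bounded outcomes under a completeness condition.

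For linear logistic selection, regular outcome tails and an effect that tends to a constant in the tails, the local minimax risk is $n^{-1/2}\exp\{(\kappa+o(1))\sqrt{\log n}\}$ with an explicit $\kappa>0$, and the estimator attains it. If the IV in that setting has only $L$ equally spaced levels, the identified set has diameter $\exp\{-(\lambda/8+o(1))L^2\}$, with $\lambda$ also explicit.

KEY WORDS: data fusion, instrumental variable, minimax rate, quantile treatment effect

## 1 Introduction

Instrumental variable (IV) analyses must often be assembled from two sources, one recording the IV $Z$ with the exposure $A$ and the other recording $Z$ with the outcome $Y$. Estimators for linear models go back to Klevmarken (1982) and Angrist & Krueger (1992). Their efficiency and robustness are studied by Inoue & Solon (2010), Graham et al. (2016) and Kasenally et al. (2026), and Schur et al. (2026) allow many IVs. Sun (2018) developed efficiency theory and multiply robust estimation for full data models whose estimating functions have the separable form

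$$\phi_1(Y,Z)-\phi_2(A,Z), \tag{1}$$

and Sun & Miao (2022) treated average effects. Under (1), each sample supplies its own half of the estimating equation, so the absence of linkage changes only the asymptotic variance. This leaves open what the absence of linkage costs for effects other than those on the mean.

The standard nonseparable IV model is the quantile model of Chernozhukov & Hansen (2005). With a binary exposure, its central object is the increasing map $T$ that carries each quantile of the unexposed outcome to the same quantile of the exposed outcome. The difference $T(y)-y$ is the quantile effect at the rank of $y$ (Doksum 1974). Linked data allow root-$n$ estimation of $T(y)$ (Vuong & Xu 2017, Feng et al. 2020), but the estimators use products such as $A\,1(Y\le y)$, which neither of the two samples contains.

Neighbouring results are discouraging. Fan et al. (2014) obtain bounds for distributional effects under data combination. Ura (2021) bounds quantile effects when the exposure is not directly observed, and obtains point identification from two linked measurements of it. Optimal rates are logarithmic in unlinked isotonic regression (Rigollet & Weed 2019) and in severely ill-posed nonparametric IV regression (Chen & Reiss 2011).

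In this paper we show that the cost of unlinking can be smaller than any power of $n$, and we compute it in a leading case. Throughout, the exposure is binary, rank similarity holds, the effect is positive, and the sampling probabilities are known. We construct an estimator of $T(y)$ that involves no smoothing and no model for selection into exposure. It has the following properties.

* For bounded outcomes, it is root-$n$ consistent under any selection mechanism that satisfies a smooth completeness condition (Result 2).
* For a continuous IV and confounded additive logistic selection, its rate can be brought arbitrarily close to $n^{-1/2}$ under regularity and moment conditions. The same holds for quantile effects among compliers. For $T$, it also holds under probit selection if the effect is bounded below on the scale of the selection index (Result 3).
* For linear logistic selection with regular tails, and an effect that tends to a constant in the tails, it attains the local minimax risk $n^{-1/2}\exp\{(\kappa+o(1))\sqrt{\log n}\}$ (Result 4). In particular, locally uniform root-$n$ estimation is impossible there.
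* In the same setting with equally spaced IV levels, about $2\sqrt{\log n/\lambda}$ levels are necessary and sufficient for the rate $n^{-1/2+o(1)}$ (Result 5).

Several of our tools have earlier sources. The staircases solve Abel's functional equation (Kuczma et al. 1990). Iterates of a quantile-matching map were used for identification with linked data by Torgovitsky (2015) and D'Haultfœuille & Février (2015). Testing a signed measure against a function with the same sign changes is classical for Chebyshev systems (Karlin & Studden 1966) and underlies super-resolution (de Castro & Gamboa 2012). The lower bounds use Chebyshev–Markov rational functions (Borwein & Erdélyi 1995).

Section 2 sets out the model, section 3 defines the estimator, and section 4 gives the rates. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Full data setting

Let $A\in\{0,1\}$, and let $Y$ and $Z$ be real valued. Covariates are suppressed; the results apply within strata of discrete covariates. We assume that there are a random variable $U$ and an increasing homeomorphism $T$ of $\mathbb R$ such that

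A1. $Y=U$ if $A=0$, and $Y=T(U)$ if $A=1$.

A2. $U\perp Z$.

A3. $T(u)>u$ for every $u$.

Under rank invariance, $U$ and $T(U)$ are the two potential outcomes. Assumptions A1 and A2 also follow from the weaker rank similarity condition of Chernozhukov & Hansen (2005), with $U$ the unexposed quantile at the subject's realized rank. A negative effect is handled by changing the sign of $Y$. An outcome confined to an open interval is handled by a monotone transformation.

Write $F$ for the distribution of $U$, $f$ for its density when it has one, and

$$p(u,z)=P(A=1\mid U=u,Z=z).$$

Dependence of $p$ on $u$ is unmeasured confounding. A *structure* is a triple $(T,F,p)$ satisfying A1–A3, together with a law for $Z$. The model places no other restriction on $F$ or $p$. The target is $T(y)$ at a given point $y$.

### 2.2 Two-sample missing data setting

We observe $n$ i.i.d. copies of $\{R,Z,RY,(1-R)A\}$, where $R$ indicates the outcome sample. Let $\pi(Z)=P(R=1\mid Z)$. As in Sun (2018), we assume

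A4. **Positivity:** $\pi_0\le\pi(Z)\le1-\pi_0$ for a constant $\pi_0>0$.

A5. **Ignorability:** $R\perp(U,A)\mid Z$.

We take $\pi$ as known; Remark 1 relaxes this. The observed data determine the laws of $(Z,Y)$ and $(Z,A)$ and nothing else about the structure. Assumptions A1–A5 are in force throughout.

## 3 Staircase estimation

For a finite set $S\subset\mathbb R$, whose elements we call *nodes*, define

$$N_S(v)=\#\{s\in S:s\le v\},\qquad \chi_S(u)=\#\{S\cap(u,T(u)]\}-1 .$$

By A1,

$$N_S(Y)-A=N_S(U)+A\chi_S(U). \tag{2}$$

Every interval $(u,T(u)]$ contains exactly one point of the orbit $\{T^k(y):k\in\mathbb Z\}$. On a staircase with those nodes, exposure raises every subject by exactly one step. The left side of (2), which has the separable form (1), is then independent of $Z$.

Accordingly, let

$$M(S)(z)=\operatorname{cov}\{N_S(Y)-A,\,1(Z\le z)\},\qquad \|M(S)\|=\sup_z|M(S)(z)|.$$

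Let $\hat M(S)(z)$ be the empirical covariance of $1(Z\le z)$ with

$$\frac{R}{\pi(Z)}N_S(Y)-\frac{1-R}{1-\pi(Z)}A .$$

Fix an integer $K\ge3$. Call $S$ *admissible* if it has at most $K$ nodes, contains $y$, and contains a node above $y$. Write $S^+$ for the first node above $y$. The *staircase estimator* is

$$\hat T(y)=\hat S^+,\qquad \hat S\in\operatorname*{argmin}_{S\text{ admissible}}\|\hat M(S)\| .$$

The criterion takes finitely many values, so a minimizer exists. It can be chosen measurably by restricting the nodes other than $y$ to the rationals. We also define the confidence set

$$\mathcal C_n=\{S^+: S\text{ admissible},\ \|\hat M(S)\|\le(K+2)n^{-1/2}\log n\}.$$

Let $S_K=\{T^k(y):|k|\le j\}$ with $j=\lfloor(K-1)/2\rfloor$. By (2), the *truncation error* $\tau_K=\|M(S_K)\|$ satisfies

$$\tau_K\le P\{U\notin[T^{-j}(y),T^j(y))\}. \tag{3}$$

**Result 1** *There is a random variable $\Delta_n$ such that $\|\hat M(S)-M(S)\|\le(\#S+1)\Delta_n$ for all finite $S$, with*

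$$E\Delta_n\le Cn^{-1/2},\qquad P(\Delta_n>n^{-1/2}\log n)\le C/n,$$

*where $C$ depends only on $\pi_0$. Consequently*

$$\|M(\hat S)\|\le\tau_K+2(K+1)\Delta_n .$$

*At every structure with $\tau_K\le n^{-1/2}$, the set $\mathcal C_n$ contains $T(y)$ with probability at least $1-C/n$.*

Coverage therefore requires no model for selection. The precision of $\hat T(y)$ and $\mathcal C_n$ depends on how strongly a small value of $\|M(S)\|$ forces $S^+$ towards $T(y)$.

## 4 Rates of convergence

In this section the true $T$ is locally Lipschitz. For a function $w$ of finite total variation $V(w)$, put

$$\psi_w(u)=\operatorname{cov}\{w(Z),p(u,Z)\}.$$

### 4.1 Bounded outcomes

A6. $F$ is concentrated on a compact interval $W_0$. The point $y$ is interior to $W_0$, and $F$ has a density bounded away from zero near $y$. The functions $\psi_w$ are infinitely differentiable on $W_0$ and are dense in $C^m(W_0)$ for every $m$.

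The last requirement is a completeness condition. We show in the appendix that it holds when $p(u,z)=G\{\alpha(z)+\gamma(u)\}$ for any real analytic distribution function $G$, provided that $\gamma$ is smooth with nonvanishing derivative and $\alpha(Z)$ is bounded with infinite support.

**Result 2** *Suppose A6 holds. For every sufficiently large fixed $K$, $\hat T(y)-T(y)=O_p(n^{-1/2})$.*

### 4.2 Logistic and probit selection

When the two potential outcomes have the same support, the orbit of $y$ has infinitely many points in that support, and all of them are unknown. Consider the following conditions on the true structure.

A7. $p(u,z)=G\{\alpha(z)+\gamma(u)\}$, where $\alpha$ is strictly monotone and $\gamma$ has a continuous nonvanishing derivative. The variable $\alpha(Z)$ is bounded and has a positive $C^1$ density on some nondegenerate compact interval $J$. The density $f$ is continuous and positive on $\mathbb R$.

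A8. $P\{U\notin[T^{-j}(0),T^j(0))\}=O(j^{-q})$ for every $q$.

With logistic $G$, A7 is a separable extended propensity score of the kind considered by Liu et al. (2020). With probit $G$, it includes the normal selection model. The interval $J$ may be arbitrarily short, and the estimator uses none of $G$, $\alpha$ and $\gamma$. Condition A8 holds, for example, if the effect is bounded away from zero and $U$ has moments of all orders.

To define effects among compliers, fix $z^*$ with $0<P(Z>z^*)<1$, and let $w^*(Z)=1(Z>z^*)$. Put

$$F_c(y)=\frac{\int_{u<y}\psi_{w^*}\,dF}{\int\psi_{w^*}\,dF},\qquad 
\hat F_c(y)=\frac{\widehat{\operatorname{cov}}\{w^*(Z),\,RN_{\hat S\cap(-\infty,y]}(Y)/\pi(Z)\}}{\widehat{\operatorname{cov}}[w^*(Z),\,(1-R)A/\{1-\pi(Z)\}]},$$

where $\hat S$ is the fitted set for the point $y$. Under rank invariance and monotone selection, $F_c$ is the law of the unexposed outcome among compliers with the dichotomized IV. Their quantile effect at level $q$ (Abadie et al. 2002) is $T\{F_c^{-1}(q)\}-F_c^{-1}(q)$.

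**Result 3** *Suppose A7 and A8 hold. Let $0<\eta<1/4$ and $K=\lceil n^\eta\rceil+2$, and let $I$ be a compact interval.*

*(a) If $G$ is logistic, then $\sup_{y\in I}|\hat T(y)-T(y)|=O_p(n^{-1/2+2\eta})$.*

*(b) The same holds if $G$ is standard normal and $\inf_u|\gamma\{T(u)\}-\gamma(u)|>0$.*

*(c) If $G$ is logistic, then also $\sup_{y\in I}|\hat F_c(y)-F_c(y)|=O_p(n^{-1/2+2\eta})$.*

Since $F_c$ has a positive continuous density, inverting $\hat F_c$ on $I$ gives the same rate for every complier quantile effect whose quantile is interior to $I$.

**Remark 1** Results 2 and 3 remain true if $\pi$ is replaced by an estimator whose uniform error is $O_p(n^{-1/2})$, because $\Delta_n$ is then still $O_p(n^{-1/2})$.

### 4.3 The local minimax risk

We now determine the factor by which the rate falls short of $n^{-1/2}$. Fix a *reference structure* satisfying

A9. (i) $\operatorname{logit}p(u,z)=z+\gamma_0u$ with $\gamma_0\neq0$, and $Z$ takes values in $J=[z_-,z_+]$, where $z_-<z_+$.

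(ii) $T$ is $C^2$, $T'>0$, $T''$ is bounded, and $T(u)-u\to\beta\in(0,\infty)$ as $|u|\to\infty$.

(iii) $f$ is positive and $C^2$. For some $\sigma\in(0,\infty]$, as $|u|\to\infty$,

$$\log f(u)=-\frac{u^2}{2\sigma^2}+o(u^2),\qquad |f'(u)|+|f''(u)|\le e^{o(u^2)}f(u).$$

Condition (iii) covers normal densities and, with $\sigma=\infty$, logistic and Student densities. Let $p_\pm=p(y,z_\pm)$ be the extreme exposure probabilities of a subject with $U=y$. Define

$$\lambda=|\gamma_0|\beta+\frac{\beta^2}{\sigma^2},\qquad
\kappa=\frac2{\sqrt\lambda}\log\frac{(\sqrt{p_+}+\sqrt{p_-})(\sqrt{1-p_+}+\sqrt{1-p_-})}{p_+-p_-}>0. \tag{4}$$

Take $K=\lceil(\log n)^2\rceil$. Let $\mathcal N_n$ consist of all structures that have the reference law of $Z$, have $\tau_K\le n^{-1/2}$, and have an observed data law within Hellinger distance $n^{-1/2}$ of the reference law. These structures need not satisfy A7–A9. The local minimax risk is

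$$\mathcal R_n=\inf_{\check T}\ \sup_{Q\in\mathcal N_n}E_Q\min\{1,|\check T-T_Q(y)|\},$$

where the infimum is over all estimators.

**Result 4** *Suppose the reference structure satisfies A9 and $Z$ has a positive $C^1$ density on $J$. Then*

$$\mathcal R_n=n^{-1/2}\exp\{(\kappa+o(1))\sqrt{\log n}\}. \tag{5}$$

*The maximal risk of the staircase estimator over $\mathcal N_n$ is also of the form (5). At the reference structure, with probability tending to one, the diameter of $\mathcal C_n$ is at most a quantity of the form (5).*

Thus one estimator attains the optimal constant at every such reference structure, without knowledge of that structure. For fixed $\lambda$, the constant $\kappa$ tends to zero as $p_-\to0$ and $p_+\to1$, which is the limit in which the IV reveals the exposure.

### 4.4 The number of instrument levels

The *identified set* is the set of values of $T(y)$ over all structures satisfying A1–A3 that generate a given observed data law.

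**Result 5** *Suppose the reference structure satisfies A9, with $Z$ uniform on $L$ equally spaced points spanning $J$, and let $L\to\infty$.*

*(a) The identified set has diameter $\exp\{-(\lambda/8+o(1))L^2\}$.*

*(b) If $L=O(\sqrt{\log n})$, then*

$$-\log\mathcal R_n=\{1+o(1)\}\min\Big(\frac{\lambda L^2}8,\ \frac{\log n}2\Big),$$

*and the maximal risk of the staircase estimator satisfies the same relation.*

Within this range, $\mathcal R_n=n^{-1/2+o(1)}$ if and only if $L\ge\{2-o(1)\}\sqrt{\log n/\lambda}$. This threshold grows very slowly. Its leading term is about $5.3$ when $\lambda=2$ and $n=10^6$.

### 4.5 Relationship to existing estimators

Any solution of Abel's equation $\phi\{T(u)\}=\phi(u)+1$ makes $\phi(Y)-A$ independent of $Z$. The classical two-sample IV estimator corresponds to a constant effect $\beta$ and the solution $\phi(v)=v/\beta$.

Estimating a smooth $\phi$ would amount to a two-sample nonparametric IV regression with exposure and outcome interchanged. For an analytic kernel such as the logistic, that problem is severely ill-posed. The staircase estimator uses the fact that Abel's equation also has solutions with a single jump in each interval $(u,T(u)]$. For any candidate staircase, the error function $\chi_S$ changes sign only a bounded number of times in such an interval. This excludes the rapid oscillations that cause logarithmic rates.

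## 5 Discussion

For a binary exposure, the separable estimating functions of two-sample IV analysis reach beyond effects on the mean. Under the conditions above they estimate quantile effects at, or almost at, the rate available with linked data.

The results have several limits. They require confounding: if $p$ does not depend on $u$, then $M(S)=0$ reduces to one scalar equation. The lower-order terms in the rates may be large when the effect or the confounding is weak. We have not studied finite-sample performance or algorithms for the nonconvex minimization. Effects that change sign and continuous covariates are not covered.

Finally, population effects are indexed here by the unexposed outcome $y$ and not by its population rank. This is unavoidable in general. Adding a small compactly supported smooth function $\Gamma$ to $P(U\le\cdot\,,A=1\mid Z=z)$ for every $z$, and adding $\Gamma-\Gamma\circ T^{-1}$ to $F$, leaves the observed law unchanged. Ranks among compliers can be estimated under logistic selection, by Result 3(c).

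## 6 Appendix

The constants $c,C>0$ may change from line to line. They never depend on $S$, $n$ or $L$.

**Proof of result 1:**

By A5, $\hat M(S)(z)-M(S)(z)$ is a signed sum of $\#S+1$ errors of empirical covariances. Each is for the covariance of $1(Z\le z)$ with either $R\,1(Y\ge s)/\pi(Z)$ or $(1-R)A/\{1-\pi(Z)\}$. Let $\Delta_n$ be the supremum of their absolute values over $s$ and $z$.

For a uniformly bounded VC-subgraph class, the expected supremum of the empirical deviations is at most $Cn^{-1/2}$ under every law (van der Vaart & Wellner 1996, Theorems 2.6.7 and 2.14.1). This bounds $E\Delta_n$. Changing one observation changes $\Delta_n$ by at most $C/n$, so the bounded differences inequality gives the tail bound. The remaining claims follow because $S_K$ is admissible and $S_K^+=T(y)$. ∎

### Sign changes and test functions

Fix a finite $S$ and write $\chi=\chi_S$. This is a right-continuous integer-valued step function with $\chi\ge-1$. Each node $s$ contributes an upward unit jump at $T^{-1}(s)$ and a downward unit jump at $s$.

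A *block* is a maximal interval on which $\chi>0$, or on which $\chi<0$. When consecutive blocks have opposite signs, the midpoint of the possibly empty gap between them is a *switch*. Put

$$\Pi(u)=\prod_{\text{switches }s}\min(1,|u-s|).$$

**Lemma A1** *(i) An interval $[v,T(v)]$ contains at most four switches. (ii) An interval that contains $k$ switches contains at least $k-3$ nodes.*

Proof: If an interval contains $k$ switches, it contains $k-1$ points at which $\chi$ has strictly alternating signs.

For $k\ge5$ these include $u<u'<u''$ with signs $-,+,-$. A node in $(u',T(u')]$ belongs to neither $(u,T(u)]$ nor $(u'',T(u'')]$, so it lies in $(T(u),u'']$. Hence $u''>T(u)$, which proves (i).

At least $\lfloor(k-2)/2\rfloor$ of the consecutive pairs of points go from positive to negative. Across each such pair $\chi$ falls by at least two, which requires two nodes. This proves (ii). ∎

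**Lemma A2** *Let $I$ and $I'$ be compact intervals with $I$ in the interior of $I'$. Then*

$$\min\Big(1,\int_I|\chi|\,du\Big)\le C\int_{I'}|\chi|\,\Pi\,du .$$

*If $y$ is interior to $I$, and $S$ contains $y$ and a larger node, then $\min\{1,|S^+-T(y)|\}$ obeys the same bound. The constant is uniform for $y$ in compact subsets of the interior of $I$.*

Proof: By Lemma A1, the number of switches within distance one of $I'$ is at most some constant $k_0\ge1$. Choose $\delta\le1$ so that $I'$ contains the $2\delta$-neighbourhood of $I$, and so that $T(u)-u$ and $u-T^{-1}(u)$ are at least $2\delta$ on $I'$.

If every $u\in I$ with $\chi(u)\ne0$ is at distance at least $\delta/3$ from all switches, then $\Pi\ge(\delta/3)^{k_0}$ at those points and the first claim follows.

Otherwise, because a switch is the midpoint of its gap, there are points $u_+,u_-$ within $\delta$ of each other and of $I$, with $\chi(u_+)\ge1$ and $\chi(u_-)=-1$.

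* If $u_+<u_-$, two nodes lie in $(u_+,u_-]$, so $\chi\ge1$ on $[T^{-1}(u_-),u_+]$.
* If $u_-<u_+$, two nodes lie in $(T(u_-),T(u_+)]$, so $\chi\ge1$ on $[u_+,T(u_-)]$.

In both cases $\chi\ge1$ on a subinterval of $I'$ of length $\delta$. On at least half of it, $\Pi\ge\{\delta/(4k_0)\}^{k_0}$. The integral on the right is then bounded below by a constant, which again gives the first claim.

If $S^+>T(y)$, then $\chi=-1$ on $[y,T^{-1}(S^+))$. If $S^+<T(y)$, then $\chi\ge1$ on $[T^{-1}(S^+),y)$. The second claim follows because $T$ is Lipschitz on $I$. ∎

Now take a compact interval $W$, called the window. On $W$, extend the sign of $\chi$ to a function with values $\pm1$ that changes only at switches. Set this function to $+1$ outside $W$. Its sign changes $s_1,\dots,s_m$ are the *zeros for $W$*. They are even in number and consist of the switches inside $W$ and possibly the endpoints of $W$.

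Up to a constant, $w$ is a signed mixture of indicators of half-lines, with total mass $V(w)$. So (2) and A2 give

$$\Big|\int\chi\psi_w\,dF\Big|=|\operatorname{cov}\{w(Z),N_S(Y)-A\}|\le V(w)\|M(S)\|. \tag{A.1}$$

Suppose $\psi_w$ has the sign of $\prod_i(u-s_i)$. Then $\chi\psi_w\ge0$ on $W$, while $\psi_w\ge0$ and $\chi\ge-1$ off $W$. Therefore

$$\int_W|\chi\psi_w|\,dF\le V(w)\|M(S)\|+\int_{W^c}\psi_w\,dF. \tag{A.2}$$

**Proof of result 2:**

Take $W=W_0$. By Lemma A1 the number $m$ of zeros is bounded, so it suffices to treat each $m$ separately.

Choose $w_0,\dots,w_m$ so that $\psi_{w_j}$ is close to $u^j$ in $C^m(W_0)$. We seek $\psi=\psi_{w_m}+\sum_{j<m}c_j\psi_{w_j}$ whose divided differences $\psi[s_1,\dots,s_i]$ vanish for $i\le m$. For exact monomials this linear system is unitriangular, with entries bounded uniformly in the $s_i$. Divided differences of order at most $m$ are bounded by the $C^m$ norm. Hence, for one sufficiently close choice of the $w_j$, the system has a uniformly bounded solution and $\psi^{(m)}\ge m!/2$.

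It follows that

$$\psi(u)=\psi[s_1,\dots,s_m,u]\prod_i(u-s_i),$$

with the first factor at least $1/2$. The last term of (A.2) is zero. Lemma A2, with $I'$ a small neighbourhood of $y$, gives $\min\{1,|S^+-T(y)|\}\le C\|M(S)\|$. For large fixed $K$, (3) gives $\tau_K=0$, and Result 1 completes the proof.

It remains to verify the example after A6. Suppose a continuous linear functional on $C^m(W_0)$ annihilates every $\psi_w$. Transport it by $\gamma$ to a compactly supported distribution $\nu$. The analytic function $z\mapsto\langle\nu,G(z+\cdot)\rangle$ is constant on the support of $\alpha(Z)$, hence everywhere. So $\langle\nu,G'(z+\cdot)\rangle=0$ for all $z$. The Fourier transform of $G'$ is nonzero near the origin and that of $\nu$ is entire, so $\nu=0$. Density follows from the Hahn–Banach theorem. ∎

### Test functions for logistic selection

Composition with a monotone map does not increase total variation, so we may take $\alpha(z)=z$. Put $x=e^{\gamma(u)}$ and $a=e^{-z}$, so that $p=x/(x+a)$. Let $[a_1,a_2]$ be the image of $J$ under $z\mapsto e^{-z}$. The function

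$$t=\Big(\frac{x+a_2}{x+a_1}\Big)^{1/2}$$

maps the Riemann sphere slit along $[-a_2,-a_1]$ conformally onto the right half-plane. It takes $x=\infty$ to $1$ and $x=0$ to $t_*=(a_2/a_1)^{1/2}$. Write $t(u)$ for its value at $x=e^{\gamma(u)}$, with limits at $u=\pm\infty$. For $s\in[-\infty,\infty]$ define

$$b_s=\frac{t-t(s)}{t+t(s)},\qquad b_+=\frac{t-1}{t+1},\qquad b_-=\frac{t_*-t}{t_*+t}.$$

These factors have modulus one on the imaginary axis and modulus less than one for real $u$. For real $u$, $b_+$ and $b_-$ are positive.

**Lemma A3** *Suppose $Z$ has a positive $C^1$ density $f_Z$ on $J$. Let $B$ be a real rational function of $t$, bounded on the right half-plane, with $B(1)=B(t_*)=0$. Then $B\{t(u)\}=\psi_w(u)$ for some $w$ with*

$$V(w)\le C\deg(B)\sup_{i\mathbb R}|B|.$$

Proof: As a function of $x$, $B$ is bounded and analytic off the slit and vanishes at infinity. Let $\omega(z)$ be its imaginary part at $x=-e^{-z}+i0$, divided by the constant $\pi$. Cauchy's formula gives

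$$B=-\int_{a_1}^{a_2}\frac{\omega\,da}{x+a}=-\int_J\omega(z)\{1-p(u,z)\}\,dz .$$

Setting $x=0$ shows that $\int_J\omega=0$. Thus $w=\omega1_J/f_Z$ has mean zero and $\psi_w=B$.

As $z$ crosses $J$, $t$ moves monotonically along the imaginary axis. There $\operatorname{Im}B$ is a real rational function of degree at most $2\deg B$, so it has $O(\deg B)$ monotone pieces. This bounds $V(w)$. ∎

**Proof of result 3:**

By A8, (3) and Result 1, $\|M(\hat S)\|=O_p(n^{-1/2+\eta})$ uniformly in $y\in I$. By Lemma A2, parts (a) and (b) follow once we show that, for every compact interval $I'$, every $\delta>0$ and all small $\varepsilon$,

$$\|M(S)\|\le\varepsilon\quad\Longrightarrow\quad\int_{I'}|\chi|\,\Pi\,du\le C_\delta\,\varepsilon^{1-\delta}. \tag{A.3}$$

(a) Take a large fixed window $W$, with zeros $s_i$, and an integer $k\ge1$. Let

$$\psi_w=b_+b_-(b_{\infty}b_{-\infty})^{2k}\prod_ib_{s_i}.$$

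The number of zeros is even and is bounded in terms of $W$. So $\psi_w$ has the required sign, and $V(w)\le C_Wk$ by Lemma A3.

On $I'$ we have $|b_s(u)|\ge c\min(1,|u-s|)$. Hence $|\psi_w|\ge c_Wc_1^k\,\Pi$ there, where $c_1\in(0,1)$ does not depend on $W$. Off $W$ we have $\psi_w\le\theta_W^k$, where $\theta_W\to0$ as $W$ increases to $\mathbb R$. By (A.2),

$$\int_{I'}|\chi|\,\Pi\,du\le C_Wc_1^{-k}(k\varepsilon+\theta_W^k).$$

Put $\theta=c_1^{2/\delta}$. Choose $W$ with $\theta_W\le\theta$, and take the least $k$ with $\theta^k\le\varepsilon$. Then $c_1^{-k}\le C\varepsilon^{-\delta/2}$ and $k=O\{\log(1/\varepsilon)\}$, which proves (A.3).

(b) Take $W=\{u:|\gamma(u)|\le\rho\}$ with $\rho=2\sqrt{\log(1/\varepsilon)}$. By Lemma A1 it has $m=O(\rho)$ zeros. Let

$$Q(s)=\prod_i\frac{s-\gamma(s_i)}{1+|\gamma(s_i)|}.$$

Let $\nu$ be a convolution of $m+3$ uniform densities of width $|J|/(m+3)$, positioned to be supported in $J$. For $j\le m+2$, its $j$th derivative has $L^1$ norm at most $\{2(m+3)/|J|\}^j$.

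Put $\omega=-\{e^{z^2/2}Q(d/dz)\nu\}'$ and $w=\omega1_J/f_Z$. Then $w$ has mean zero and $V(w)\le e^{O(\rho\log\rho)}$. Integration by parts gives

$$\psi_w(u)=G'(s)\,Q(s)\int\nu(z)e^{-zs}\,dz,\qquad s=\gamma(u).$$

This function has the required sign. On $I'$, $|\psi_w|\ge e^{-O(\rho)}\Pi$. Off $W$,

$$\psi_w\le e^{-s^2/2+C|s|}(1+|s|)^m\le Ce^{-\rho^2/4}=C\varepsilon .$$

So (A.2) bounds the integral in (A.3) by $\varepsilon e^{O(\rho\log\rho)}$, which suffices.

(c) For admissible $S$, let $\chi^-(u)=\chi_{S\cap(-\infty,y]}(u)+1-1(u<y)$. Then $|\chi^-|\le|\chi|\le K$. Also $\chi^-=\chi$ for $u\le T^{-1}(y)$, and $\chi^-=0$ for $u\ge y$. By (2), the numerator of $\hat F_c(y)$ differs from that of $F_c(y)$ by $\int\chi^-\psi_{w^*}dF$, evaluated at $\hat S$, plus a term of size at most $K\Delta_n$. The denominator estimates a nonzero constant with error at most $\Delta_n$.

Since $\alpha(Z)$ is bounded, $\psi_{w^*}$ is analytic in $x$ near $[0,\infty]$. It vanishes at $0$ and $\infty$, so $\psi_{w^*}/(b_+b_-)$ is analytic there too. Use $b_+$ as a complex coordinate. Let $Q_k$ be the polynomial of degree less than $2k$ that agrees to order $k$ with this quotient at the point corresponding to $u=-\infty$, and with zero at the point corresponding to $u=+\infty$.

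Apply Hermite's contour formula on two fixed small circles around these points. It shows that $|Q_k|\le C^k$ on the unit disc, and that the interpolation errors in the two tails outside $W$ are at most $\theta_W^k$. Here $C$ does not depend on $W$, and $\theta_W\to0$ as $W$ increases to $\mathbb R$.

Apply Lemma A3 and (A.1) to $b_+b_-Q_k(b_+)$. If $\|M(S)\|\le\varepsilon$, then

$$\Big|\int\chi^-\psi_{w^*}\,dF\Big|\le C^k\varepsilon+C^k\int_W|\chi|\,dF+K\theta_W^k .$$

As in (a), choose $W$ and then $k$ so that $\theta_W^k\le\varepsilon$ and $C^k=O(\varepsilon^{-\delta})$. By (A.3) and Lemma A2, the right side is $O(\varepsilon^{1-2\delta}+K\varepsilon)$. Taking $\delta\le\eta$ proves (c). ∎

### Upper bounds in results 4 and 5

Under A9, shift and rescale $u$ so that $y=0$ and $|\gamma_0|=1$. This preserves $\lambda$ and $\kappa$. The remaining arguments use $p$ only through its smoothness, its differences across $z$, and $\min(p,1-p)$. If $\gamma_0=-1$, they therefore apply with $1-p$ and $-z$ in place of $p$ and $z$. So assume $\gamma_0=1$, and put

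$$\Lambda=\frac1\beta+\frac1{\sigma^2}=\frac\lambda{\beta^2},\qquad g=-\log\{b_+(0)b_-(0)\},$$

where the factors are evaluated at $u=0$. At that point $t^2=p_+/p_-$ and $(t_*/t)^2=(1-p_-)/(1-p_+)$, so $g=\kappa\sqrt\lambda$.

Let $\vartheta(u)=e^u/(1+e^u)$. Let $d(u,s)=\min(|u|,|s|)$ if $u$ and $s$ have the same sign, and $d(u,s)=0$ otherwise. The map $\vartheta\mapsto t$ is a diffeomorphism of $[0,1]$ onto $[1,t_*]$. Hence, uniformly in $u\in\mathbb R$ and $s\in[-\infty,\infty]$,

$$|b_s(u)|\asymp|\vartheta(u)-\vartheta(s)|\asymp\min(1,|u-s|)\,e^{-d(u,s)}. \tag{A.4}$$

We now allow additional zeros at $\pm\infty$, which make a test function decay without changing its sign. For $m\ge1$ and any $s_1,\dots,s_m\in[-\infty,\infty]$, we need a function $\psi_w$ that has the sign of $\prod_{s_i\text{ finite}}(u-s_i)$ and satisfies

$$V(w)\le e^{O(m)},\qquad|\psi_w(u)|=e^{O(m)-|u|-D(u)}\prod_i\min(1,|u-s_i|), \tag{A.5}$$

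where $D(u)=\sum_id(u,s_i)$. For $u>0$ we have $D(u)=\int_0^u\#\{i:s_i>v\}\,dv$, and symmetrically for $u<0$.

For continuous $Z$ and any $m$, take $\psi_w=\pm b_+b_-\prod_ib_{s_i}$. Lemma A3 gives (A.5), with the stronger bound $V(w)=O(m)$.

For $L$ levels $z_j$ and $m=L-2$, put $\bar a_j=e^{-z_j}$ and

$$\varpi=\frac{\vartheta(1-\vartheta)}{\prod_{j=1}^L\{\vartheta+\bar a_j(1-\vartheta)\}}. \tag{A.6}$$

With $Q(x)=\prod_i[\{1-\vartheta(s_i)\}x-\vartheta(s_i)]$, partial fractions give

$$\varpi\prod_i\{\vartheta-\vartheta(s_i)\}=\frac{xQ(x)}{\prod_j(x+\bar a_j)}=\sum_j\omega_jp(u,z_j),\qquad\omega_j=\frac{Q(-\bar a_j)}{\prod_{l\ne j}(\bar a_l-\bar a_j)} .$$

Since $\deg Q\le L-2$, we have $\sum_j\omega_j=0$. Equal spacing gives

$$|\omega_j|\le \frac{(CL)^L}{(j-1)!(L-j)!}\le e^{O(L)}.$$

So $w(z_j)=\pm L\omega_j$ satisfies (A.5).

The next lemma replaces the four switches per step of Lemma A1 by one per step. This is what makes the constants sharp.

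**Lemma A4** *Fix $\delta\in(0,1)$ and let $r\to\infty$. Suppose (A.5) is available for some $m$ with $(2+\delta)r/\beta\le m=O(r)$. Uniformly over finite $S$ with*

$$\|M(S)\|\le e^{-(1+\delta)\Lambda r^2/2},$$

*every subinterval of $[-r,r]$ of length $\ell$ contains at most $\ell/\beta+o(r)$ switches.*

Proof: Fix a small $\eta>0$. In this proof $C$ does not depend on $\eta$. Call $u$ *bad* if $\chi\ge1$ on $(u-\eta,u+\eta)$. Let $\rho$ be the minimum of $r$ and the smallest $|u|\ge\eta r$ with $u$ bad. Take $W=[-\rho-\eta r,\rho+\eta r]$.

Suppose $s<s'$ are nodes with $s'-s<\beta-3\eta$ and $|s|$ large. Then $\chi\ge1$ on $[T^{-1}(s'),s)$, so $s-\eta$ is bad. The nodes in $\eta r+1\le|u|\le\rho-1$ are therefore at least $\beta-3\eta$ apart. Apply Lemma A1(ii) there and Lemma A1(i) on the rest of $W$. For large $r$,

$$\text{a subinterval of $W$ of length $\ell$ contains at most }\ell/\beta+C\eta r\text{ zeros for }W. \tag{A.7}$$

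Since $\eta$ is arbitrarily small, it suffices to prove that $\rho=r$.

Suppose instead that $\rho<r$ and that $+\rho$ is bad; the case of $-\rho$ is symmetric. Use the zeros for $W$, add $\lceil\eta r\rceil$ zeros at $+\infty$, and put the remainder of the $m$ zeros at $-\infty$. For small $\eta$ this is possible by (A.7). Integrating the counts in (A.7) gives

$$D(\rho)\le\frac{\rho^2}{2\beta}+C\eta r\rho,\qquad D(-\rho)\ge\frac{\rho^2}{2\beta}+\Big(\frac\delta\beta-C\eta\Big)r\rho .$$

The zeros at $+\infty$ give $D(\rho+\eta r)\ge D(\rho)+\eta^2r^2$. Since $\rho\ge\eta r$, it follows for small $\eta$ that $D(u)\ge D(\rho)+\eta^2r^2$ on both sides outside $W$.

Put $X=D(\rho)+\rho^2/(2\sigma^2)$, so that $X\le\Lambda r^2/2+C\eta r^2$. Only boundedly many switches lie near $\rho$. So the bad interval contributes at least $e^{-X-o(r^2)}$ to the left side of (A.2). The right side is at most

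$$e^{-(1+\delta)\Lambda r^2/2+O(r)}+e^{-X-\eta^2r^2+o(r^2)} .$$

For small $\eta$ and large $r$ this is a contradiction. ∎

**Proof of the upper bounds in results 4 and 5:**

Let $M$ refer to the reference structure, and put $\varepsilon_n=n^{-1/2}(\log n)^4$. At that structure, $|\operatorname{cov}\{1(Z\le z),p(u,Z)\}|\le Ce^{-|u|}$. Hence $\tau_K\le Ce^{-cK}$, and the reference structure belongs to $\mathcal N_n$ for large $n$.

For any $Q\in\mathcal N_n$ and admissible $S$, the Hellinger bound gives $\|M_Q(S)-M(S)\|\le CKn^{-1/2}$. By Result 1, the following sets then all satisfy $\|M(S)\|\le\varepsilon_n$ with $Q$-probability at least $1-C/n$: the fitted set $\hat S$, the truncated orbit under $Q$, and every set contributing to $\mathcal C_n$. It therefore suffices to bound $|S^+-T(0)|$ for sets with $\|M(S)\|\le\varepsilon_n$. Put $r_n=\sqrt{\log n/\Lambda}$ and fix a small $\delta>0$.

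*Continuous $Z$.* Apply Lemma A4 with $r=(1-\delta)r_n$, and take $W=[-(1+\delta)r_n,(1+\delta)r_n]$. Together with Lemma A1(i), this shows that a subinterval of $W$ of length $\ell$ contains at most $\ell/\beta+C_1\delta r_n$ zeros for $W$, with $C_1$ independent of $\delta$. Add zeros at $\pm\infty$ until there are

$$k=\lceil(1+\delta)r_n/\beta+C_1\delta r_n\rceil$$

on each side of the origin. Then $D\ge(1+\delta)^2r_n^2/(2\beta)$ off $W$. So the last term of (A.2) is at most

$$\exp\{-(1+\delta)^2\Lambda r_n^2/2+o(r_n^2)\}\le n^{-1/2}.$$

Choose a small neighbourhood $I'$ of $0$ and a large $s_0$ such that $|b_s(u)|\ge e^{-\delta}b_\pm(0)$ for $u\in I'$ and $\pm s\ge s_0$. Only boundedly many zeros lie in $[-s_0,s_0]$. Hence $|\psi_w|\ge c\,e^{-(g+2\delta)k}\,\Pi$ on $I'$. Since $V(w)=O(k)$, Lemma A2 and (A.2) give, for large $n$,

$$|S^+-T(0)|\le C_\delta\,k\,\varepsilon_n\,e^{(g+2\delta)k}.$$

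Here $k=\{1+O(\delta)\}\sqrt{\log n/\lambda}$. Letting $\delta\downarrow0$ gives the upper bounds in Result 4.

*$L$ levels.* Take $m=L-2$ and $r=(1-\delta)\min(\beta L/2,r_n)$. Lemma A4 applies. With $W=[-r,r]$, distribute the unused zeros between $\pm\infty$ so that each side of the origin has at least $r/\beta$ zeros. Then $D\ge r^2/(2\beta)-o(r^2)$ off $W$, and $|\psi_w|\ge e^{-O(r)}\Pi$ near $0$. Lemma A2 and (A.2) give

$$|S^+-T(0)|\le\exp\{-\Lambda r^2/2+o(r^2)\}.$$

Letting $\delta\downarrow0$ gives the upper bound on the risk in Result 5(b).

For Result 5(a), an observationally equivalent structure has the same $M$. By (3), its truncated orbits make $\|M(S)\|$ arbitrarily small. The preceding argument does not depend on the number of nodes, so it applies to those orbits with $r=(1-\delta)\beta L/2$. ∎

### Lower bounds in results 4 and 5

Keep the normalization above and let $m\to\infty$. Fix $v_0<0<T(v_0)$ and define the cells $I_k=T^k([v_0,T(v_0)))$. Fix a smooth function $\varphi$, compactly supported in the interior of $I_0$, with $\varphi(0)=1$. Put $q_z(u)=p(u,z)-p(u,z_-)$.

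Let $\mathcal K$ be $\{-m,\dots,m\}$ or $\{-m+1,\dots,m\}$. Take $v\in I_0$ and a vector $\zeta=(\zeta_k)_{k\in\mathcal K}$, with $\zeta_k=0$ for other $k$. Define the original and perturbed orbits, for all integers $k$, by

$$u_k=T^k(v),\qquad\tilde u_0=v,\qquad\tilde u_{k+1}=T(\tilde u_k+\zeta_k).$$

Define the linear functional

$$\mu(\psi)=\sum_{k\in\mathcal K}\int_{\tilde u_k}^{\tilde u_k+\zeta_k}\psi f\,du .$$

Since $T''$ is bounded and $T(u)-u$ converges, $T'\to1$ at infinity. The following estimates therefore hold uniformly for $|k|\le m+2$ and $v\in I_0$.

* $u_k=\beta k+o(m)$ and $du_k/dv=e^{o(m)}$.
* The first two derivatives of $\tilde u_k$ in $(v,\zeta)$ are at most $e^{O(m)}$.
* Within distance one of $I_k$, $f=\exp\{-\beta^2k^2/(2\sigma^2)+o(m^2)\}$, and $|f'|$ and $|f''|$ obey the corresponding upper bound.

**Lemma A5** *Let the $\zeta_k(v)$ be $C^1$ functions that vanish off the support of $\varphi$ and have $C^1$ norms at most $e^{-cm^2}$, for a fixed $c>0$. Put $\varrho_z(v)=\mu(q_z)$. For large $m$ there is a structure with the following properties.*

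*(i) Its map satisfies $\tilde T(0)=T\{\zeta_0(0)\}$ and $\tilde T(I_k)=I_{k+1}$.*

*(ii) It agrees with the reference structure outside the cells with $|k|\le m+1$.*

*(iii) Its observed law is within Hellinger distance $C\sup_z\|\varrho_z'\|_\infty$ of the reference law, the supremum being over the support of $Z$.*

Proof: The map $v\mapsto\tilde u_k$ is within $e^{-cm^2+O(m)}$ of $u_k$ in $C^1$ for $|k|\le m+2$, and equals $u_k$ near the ends of $I_0$. It is thus an increasing diffeomorphism onto $I_k$, and the same follows for every $k$. Define $\tilde T(\tilde u_k)=\tilde u_{k+1}$. This map satisfies A3 and (i).

Let $H_z(u)=\int_{-\infty}^up(s,z)f(s)\,ds$, and put

$$E_{zk}=H_z(\tilde u_k+\zeta_k)-H_z(\tilde u_k),\qquad\bar E_{zk}=E_{zk}-E_{z_-k}.$$

Then $\sum_k\bar E_{zk}=\varrho_z$. Define $\tilde F$ and $\tilde H_z=H_z+\Gamma_z$ by

$$\tilde F(\tilde u_{k+1})=F(\tilde u_{k+1})+E_{z_-k},\qquad
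\Gamma_z(\tilde u_k)=\begin{cases}\sum_{l\ge k}\bar E_{zl},&k\ge1,\\[2pt]-\sum_{l<k}\bar E_{zl},&k\le0.\end{cases}$$

Both corrections are $C^1$. They vanish near all cell boundaries and outside the cells with $|k|\le m+1$.

On $I_k$, the corrections involve only that cell, an adjacent cell, or cells farther from the origin. Their derivatives are therefore at most $e^{-cm^2+o(m^2)}f$. Since $\min(p,1-p)\ge e^{-O(m)}$ on these cells, $0<\tilde H_z'<\tilde F'$. Thus $\tilde T$, $\tilde F$ and $\tilde p=\tilde H_z'/\tilde F'$ form a structure satisfying (ii). Its law of $(Z,A)$ is unchanged because $\Gamma_z(\infty)=0$.

The distribution function of $Y$ given $Z=z$ is $F-H_z+H_z\circ T^{-1}$. Its change at the point $\tilde u_{k+1}$ is

$$E_{z_-k}-\Gamma_z(\tilde u_{k+1})+\Gamma_z(\tilde u_k)-E_{zk}=-\varrho_z(v)\,1(k=0).$$

So the outcome density changes only on $I_1$, where it is bounded below, and it changes by at most $C\|\varrho_z'\|_\infty$. This proves (iii). ∎

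We next make $\mu$ imitate a prescribed combination of point masses on the orbit. Let $\varpi$ be either the constant $1$, or the function (A.6) with $L=O(m)$. Write $\vartheta_k=\vartheta(u_k)$, and define

$$e_k=\prod_{l\in\mathcal K\setminus\{k\}}(\vartheta_k-\vartheta_l),\qquad
\ell_k(u)=\frac{\varpi(u)}{\varpi(u_k)e_k}\prod_{l\in\mathcal K\setminus\{k\}}\{\vartheta(u)-\vartheta_l\}.$$

Then $\ell_k(u_l)=1(k=l)$. The points $u_k$ are uniformly separated, so (A.4) gives $|e_k|\ge\exp\{-\beta m^2/2-o(m^2)\}$ and $|e_0|\ge e^{-O(m)}$. Consequently

$$|e_k|f(u_k)\ge\exp\{-\lambda m^2/2-o(m^2)\}. \tag{A.8}$$

**Lemma A6** *Fix $\delta>0$ and let $0<h\le\exp\{-(\lambda/2+\delta)m^2\}$. Let $c_k(v)$ be functions such that each $e_kc_k$ has $C^1$ norm at most $e^{O(m)}$. For large $m$ there are functions $\zeta_k(v)$ as in Lemma A5 with*

$$\mu(\ell_k)=h\varphi c_k\quad(k\in\mathcal K),\qquad\zeta_0(0)=h\{c_0(0)+O(e^{-\delta m^2/3})\}/f(0).$$

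*If $\varpi=1$, then $\varrho_z-h\varphi\sum_kc_kq_z(u_k)$ has $C^1$ norm $o(h)$, uniformly in $z\in J$.*

Proof: Work on the ball $\|\zeta\|_\infty\le e^{-\delta m^2/2}$. Put $\xi_l=e_lf(u_l)\zeta_l$. Then $e_k\mu(\ell_k)=\sum_l\mathsf A_{kl}\xi_l$, where

$$\mathsf A_{kl}(v,\zeta)=\frac{e_k}{e_lf(u_l)}\int_0^1(\ell_kf)(\tilde u_l+\theta\zeta_l)\,d\theta .$$

The matrix $\mathsf A(v,0)$ is the identity.

For $|u-u_l|\le1$ and $j\ne l$, (A.4) gives $|\vartheta(u)-\vartheta_j|\le C|\vartheta_l-\vartheta_j|$ and $|\vartheta_l-\vartheta_j|\ge e^{-O(m)}$. So near $u_l$, the product $\prod_j\{\vartheta(u)-\vartheta_j\}$, with a bounded number of factors omitted or differentiated, has absolute value at most $e^{O(m)}|e_l|$. Also $\varpi$, $1/\varpi$ and $|\varpi'|$ are at most $e^{O(m)}$ on the relevant range. It follows that the first derivatives of $\mathsf A$ in $(v,\zeta)$ are at most $e^{o(m^2)}$. Hence $\mathsf A$ is within $e^{-\delta m^2/2+o(m^2)}$ of the identity.

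The required equations are equivalent to

$$\zeta=h\varphi(v)\,\operatorname{diag}\{e_kf(u_k)\}^{-1}\,\mathsf A(v,\zeta)^{-1}(e_kc_k)_{k\in\mathcal K}.$$

By (A.8), the right side and its first derivatives are at most $e^{-\delta m^2+o(m^2)}$. It is therefore a contraction of the ball. Its fixed point is $C^1$ in $v$, has $C^1$ norm at most $e^{-\delta m^2/2}$, and vanishes where $\varphi$ does. The identity $\xi=h\varphi\,\mathsf A^{-1}(e_kc_k)_k$ gives the formula for $\zeta_0(0)$. It also shows that $\|\xi\|_{C^1}\le he^{o(m^2)}$.

Now let $\varpi=1$, and let $\mathsf r_z=q_z-\sum_kq_z(u_k)\ell_k$ be the interpolation error. As a function of $\vartheta$, $q_z$ is bounded and analytic on a fixed complex neighbourhood of $[0,1]$, uniformly in $z\in J$. By Hermite's formula, $\mathsf r_z$ equals $\prod_{l\in\mathcal K}(\vartheta-\vartheta_l)$ times a function whose derivatives of order zero to two in $(u,v)$ are at most $e^{O(m)}$.

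Thus $\mu(\mathsf r_z)=\sum_l\xi_l\mathsf B_l(v,\zeta)$, where

$$\mathsf B_l=\frac1{e_lf(u_l)}\int_0^1(\mathsf r_zf)(\tilde u_l+\theta\zeta_l)\,d\theta .$$

The first two derivatives of $\mathsf B_l$ are at most $e^{o(m^2)}$, and $\mathsf B_l(v,0)=0$ for every $v$. So $v\mapsto\mathsf B_l\{v,\zeta(v)\}$ has $C^1$ norm at most $e^{-\delta m^2/2+o(m^2)}$. This gives $\|\mu(\mathsf r_z)\|_{C^1}=o(h)$, which is the last claim. ∎

**Proof of the lower bound in result 4:**

Take $\mathcal K=\{-m,\dots,m\}$, $\varpi=1$ and $B=\prod_{k\in\mathcal K}b_{u_k}$. Since $B(-t)=1/B(t)$, the function $\mathsf C=B+1/B$ is even in $t$. It is therefore a rational function of $x$. Its only poles are simple poles at $x_k=e^{u_k}$, and $|\mathsf C|\le2$ on the slit.

Let $c_k$ be the reciprocal of $dB/du$ at $u_k$. The residue of $\mathsf C$ at $x_k$ is $x_kc_k$. Evaluating the partial fraction expansion at $x=-e^{-z}$ gives

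$$\sum_kc_kq_z(u_k)=\mathsf C(-e^{-z_-})-\mathsf C(-e^{-z}).$$

The right side has absolute value at most $4$. On the imaginary axis, the logarithmic derivative of $b_{u_k}$ with respect to $t(u_k)$ has modulus at most $2$. So the derivative of the right side in $v$ is at most $C\sum_k|du_k/dv|=e^{o(m)}$.

The ratios $(\vartheta_k-\vartheta_l)/b_{u_l}(u_k)$ are smooth functions of $(\vartheta_k,\vartheta_l)\in[0,1]^2$. The function $1/t'(u_k)$ has $C^1$ norm at most $e^{O(m)}$. Hence $e_kc_k$ has $C^1$ norm at most $e^{O(m)}$. At $v=0$ we have $|b_{u_l}(0)|\to b_\pm(0)$ as $l\to\pm\infty$, so

$$|c_0(0)|=e^{\{g+o(1)\}m}.$$

Fix $\eta\in(0,1)$, and take $m=\lfloor(1-\eta)\sqrt{\log n/\lambda}\rfloor$ and $h=n^{-1/2}e^{-\eta m}$. Lemma A6 applies for some $\delta>0$. Lemma A5 then gives a structure whose observed law is at Hellinger distance at most $he^{o(m)}=o(n^{-1/2})$ from the reference law, and for which

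$$|\tilde T(0)-T(0)|=n^{-1/2}e^{\{g-\eta+o(1)\}m}.$$

Since $m=o(K)$, parts (i) and (ii) of Lemma A5 show that its truncation error is at most $Ce^{-cK}$. It therefore belongs to $\mathcal N_n$.

The total variation distance between the two $n$-sample laws tends to zero. By the triangle inequality, every estimator has risk at least $\{1/2-o(1)\}|\tilde T(0)-T(0)|$ at one of the two structures. Letting $\eta\downarrow0$ proves the lower bound in (5). ∎

**Proof of the lower bounds in result 5:**

Take $m=\lfloor L/2\rfloor$, let $\mathcal K$ have $L$ elements, and let $\varpi$ be given by (A.6). Each $q_{z_j}$ is $\varpi$ times a polynomial in $\vartheta$ of degree at most $L-2$. Hence $q_{z_j}=\sum_kq_{z_j}(u_k)\ell_k$ exactly.

Put $c_k=1/\{\varpi(u_k)e_k\}$. Then $\sum_kc_kq_{z_j}(u_k)$ is a divided difference of order $L-1$ of that polynomial, and so it vanishes.

Apply Lemma A6 with $h=\exp\{-(\lambda/2+\delta)m^2\}$. It gives $\varrho_{z_j}\equiv0$ for every $j$. By Lemma A5, the resulting structure has exactly the reference observed law. Since $|c_0(0)|\ge e^{-O(m)}$,

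$$|\tilde T(0)-T(0)|\ge\exp\{-(\lambda/8+\delta/4+o(1))L^2\}.$$

Letting $\delta\downarrow0$ completes the proof of part (a).

When $L=O(\sqrt{\log n})$, this structure belongs to $\mathcal N_n$, so $\mathcal R_n\ge\exp\{-(\lambda/8+o(1))L^2\}$. The lower bound for Result 4 used only that $Z$ takes values in $J$, so also $\mathcal R_n\ge n^{-1/2}$ for large $n$. Together with the upper bounds, these prove part (b). ∎
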